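# PSPACE Lower Bounds for Minimal Generalization of TTSP Graphs over Finite Alphabets: Few Variables and Bounded Unions

Claude

*Autonomous unpublished manuscript*

**SUMMARY** Takami, Suzuki, Uchida and Shoudai gave a polynomial time learner for the languages of linear Two-Terminal Series Parallel (TTSP) term graphs, using infinitely many edge labels. They conjectured that it is NP-complete to decide whether a sample has a minimally generalized TTSP term graph with at most $K$ variables, and they raised the question of learning unions. Firstly, we show that their problem, with $K$ part of the input, is NP-complete over an infinite alphabet but PSPACE-complete over every finite alphabet. Secondly, for every fixed $k\ge2$ and every finite alphabet, we show that finding a minimal union of at most $k$ TTSP graph languages containing a sample is PSPACE-hard. Finally, we show that over a finite alphabet these unions have a consistent and conservative polynomial time learner, with hypotheses of at most $k$ term graphs, if and only if P = PSPACE. The PSPACE lower bounds hold even for samples consisting of a bounded number of graphs of bounded nesting depth.

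**key words:** *inductive inference, TTSP graph, minimal language problem, unions of pattern languages, PSPACE-completeness*

## 1. Introduction

We study how far the polynomial time learning of TTSP graph languages from positive data can be extended. A TTSP graph is assembled from labeled edges by series and parallel composition. Takami et al. [13] introduced linear TTSP term graphs, called *patterns* below, in which some edges are variables standing for arbitrary TTSP graphs. They gave polynomial time algorithms for membership and for the minimal language (MINL) problem, and deduced polynomial time inferability from positive data. Their alphabet is introduced as a finite set, but their MINL algorithm is analyzed over an infinite one.

Their conclusion proposes two extensions of this algorithm. One is to ask for a minimally generalized pattern with at most $K$ variables, a problem that they conjecture to be NP-complete. The other is to learn finite unions. The class of all finite unions contains every nonempty finite set and an infinite one, so it is not inferable at all [5]. We therefore consider unions of at most $k$ languages.

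Firstly, we settle the conjecture for every alphabet. It is true for an infinite alphabet. For every finite alphabet the problem is PSPACE-complete, so the conjecture fails there unless NP = PSPACE. Even checking whether a given pattern is minimally generalized is PSPACE-complete. Secondly, we show that the learning theorem of [13] extends to unions of $k\ge2$ languages over an infinite alphabet, but over no finite alphabet unless P = PSPACE.

The main difficulty is that the input is only a sample. A reduction must control all the patterns that fit it, including unintended ones. For the first result we arrange that a minimally generalized pattern with an idle component has many variables. For the second we place subpatterns at positions with pairwise distinct differences, so that a bounded number of examples forces the intended language on every union of two patterns.

The closest earlier results are the following. Shoudai et al. [12] proved NP-completeness of the corresponding problem on the number of variables for term trees, which motivated the conjecture. Arimura et al. [2], [3] developed polynomial time methods for finding minimal unions when inclusion between unions coincides with syntactic subsumption. For first-order tree patterns and regular string patterns, this condition holds once a finite alphabet is large enough compared with $k$ [3], [10]. Our second result shows that no finite alphabet is large enough for TTSP graphs. Okada et al. [8] studied unions of TTSP graph languages in query learning. Bozga et al. [4] proved EXPTIME-completeness of inclusion for regular grammars of series parallel graphs, a richer formalism, in a setting without samples.

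We borrow three ideas. Describing a computation by its possible errors is due to Meyer and Stockmeyer [6]. Making one pattern act as a union by supplying padding is due to Miklau and Suciu [7]. Modifying an instance so that every constraint is indispensable is in the spirit of Papadimitriou and Wolfe [9].

Section 2 fixes notation and Sect. 3 states the results. Section 4 gives the upper bounds and treats infinite alphabets. Section 5 encodes computations, and Sects. 6 and 7 derive the two PSPACE lower bounds from this encoding. Section 8 concludes.

## 2. Preliminaries

Let $\Lambda$ be a fixed nonempty set of edge labels, finite or countably infinite, and fix $a\in\Lambda$.

**Definition 1:** A *pattern* is built from labeled edges and distinct variables by series composition, written $gh$, and parallel composition, written $g\parallel h$. A *graph* is a pattern without variables. We write $g\preceq h$ if $g$ results from $h$ by substituting patterns for variables. The *language* $L(h)$ is the set of graphs $G\preceq h$, and $h$ *matches* these graphs.

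Multiple edges are allowed. Up to isomorphism, patterns are terms modulo associativity of both operations and commutativity of $\parallel$ [13, Lemma 2]. Every occurrence of $x,y,z$ denotes a new variable, also when a subpattern is repeated.

A pattern is therefore of exactly one of four kinds:

- a variable;
- an edge;
- *series*, that is, a word of at least two non-series *factors*;
- *parallel*, that is, a multiset of at least two non-parallel *components*.

An *item* is a graph that is not series. If $\mathcal I$ is the set of items, then $\mathcal I^+$ is the set of all graphs. Uniqueness of this decomposition and distinctness of the variables give the following rule.

**Lemma 1:** A series pattern matches $G$ if and only if the word of items of $G$ can be cut into consecutive nonempty parts, one for each factor in order, so that each non-variable factor receives a single item that it matches. A parallel pattern matches $G$ if and only if $G$ is parallel and its components can be partitioned in the analogous way.

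We say that a factor or component *takes* its part. Matching is decidable in polynomial time [13, Theorem 3].

The *size* $|g|$ is the number of edges and variables of $g$. It is the least size of a member of $L(g)$. Hence

$$g\preceq h\ \text{ and }\ |g|>|h|\quad\Longrightarrow\quad L(g)\subsetneq L(h).\tag{1}$$

Only finitely many patterns match a given graph. For a set $P$ of patterns, let $L(P)=\bigcup_{h\in P}L(h)$. A pattern or a set of patterns *covers* $S$ if its language contains $S$.

We use the abbreviations

$$[g]=a\parallel g,\qquad \diamond=[x],\qquad \mathbf 0=[a],\qquad \mathbf 1=[a\parallel a],\qquad \mathbf 2=[aa].$$

The pattern $\diamond$ is a *hole*. A *symbol* is an item $[G]$ with $G$ series. Thus $\mathbf 2$ is a symbol, while $\mathbf 0$ and $\mathbf 1$ are not. A pattern is *universal* if it matches all of $L(\diamond)$. It is *deep* if it has the form $a\parallel t$ or $x\parallel t$ with $t$ series.

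**Lemma 2:** Let $d$ be a pattern.

(a) If $d$ matches a word of two items, there are patterns $d_1,d_2$ with $L(d_1d_2)\subseteq L(d)$ such that, for all items $V_1,V_2$, we have $V_1V_2\in L(d)$ if and only if $V_1\in L(d_1)$ and $V_2\in L(d_2)$.

(b) If $d$ matches a symbol, it is universal or deep. Moreover, there is a pattern $t$ with $L([t])\subseteq L(d)$ such that, for all series graphs $G$, we have $[G]\in L(d)$ if and only if $G\in L(t)$.

(c) Consider the three classes $\{\mathbf 0\}$, $\{\mathbf 1\}$ and the set of symbols. If $d$ matches members of two different classes, it is universal.

*Proof.* (a) Either $d$ has exactly two factors, or it is a variable and we take two variables.

(b) Either $d$ is a variable, or $d=d'\parallel t$, where $d'$ is $a$ or a variable and $t$ is series or a variable. In the first case let $t$ be a variable.

(c) A deep pattern matches neither $\mathbf 0$ nor $\mathbf 1$. The only non-universal pattern matching $\mathbf 0$ is $\mathbf 0$ itself. □

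**Definition 2:** A finite set $S\subseteq L$ is *$k$-characteristic* for a set $L$ of graphs if every set of at most $k$ patterns that covers $S$ also covers $L$.

Part (a) of the next lemma is a standard consequence of finite thickness (cf. [14]).

**Lemma 3:** (a) Every set of graphs has a $k$-characteristic set, for every $k\geq 0$.

(b) Let $\Lambda$ be finite. For each finite $\Gamma\subseteq\mathcal I$ there is a finite set $\mathrm{Out}(\Gamma)$ of edges and parallel patterns whose language is $\mathcal I\setminus\Gamma$.

*Proof.* (a) Assume $L\neq\emptyset$ and pick $G\in L$. For $k=0$ take $\{G\}$. For $k>0$ take $G$ together with a $(k-1)$-characteristic set of $L\setminus L(h)$ for each of the finitely many $h$ matching $G$.

(b) Let $s\ge2$ exceed the size of every member of $\Gamma$. Take the items outside $\Gamma$ of size less than $s$, and all parallel patterns of size $s$. Every item of size at least $s$ is matched by one of the latter: in a binary term for it, repeatedly replace a composition of two leaves by a variable. □

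## 3. Main Results

A *sample* is a nonempty finite set of graphs. A pattern $g$ covering a sample $S$ is *minimally generalized* for $S$, or *minimal* for short, if no pattern $h$ satisfies $S\subseteq L(h)\subsetneq L(g)$. Let $\mathcal L_k$ be the class of languages $L(P)$ with $1\le|P|\le k$.

**Minimality Problem.**
**Instance:** A sample $S$ and a pattern $g$.
**Question:** Is $g$ minimal for $S$?

**Variable-Bounded MINL Problem.**
**Instance:** A sample $S$ and an integer $K$.
**Question:** Is some pattern with at most $K$ variables minimal for $S$?

**MINL Problem for $\mathcal L_k$.**
**Instance:** A sample $S$.
**Question:** Find a set $P$ of at most $k$ patterns such that $L(P)$ is inclusion-minimal among the members of $\mathcal L_k$ containing $S$.

Following Angluin [1] and Shinohara [11], we call $\mathcal L_k$ *polynomial time inferable from positive data* if some learner has all of the following properties.

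- After each example it outputs a set of at most $k$ patterns, in time polynomial in the total size of the examples so far.
- It is *consistent*: each output covers these examples.
- It is *conservative*: it keeps its output as long as that output covers the examples.
- On every enumeration of any $L\in\mathcal L_k$, its outputs converge to a set with language $L$.

**Theorem 1:** (1) If $\Lambda$ is infinite, the minimality problem is in P and the variable-bounded MINL problem is NP-complete.

(2) If $\Lambda$ is finite, both problems are PSPACE-complete.

**Theorem 2:** Fix $k\ge2$.

(1) If $\Lambda$ is infinite, the MINL problem for $\mathcal L_k$ is solvable in polynomial time, and $\mathcal L_k$ is polynomial time inferable from positive data.

(2) If $\Lambda$ is finite, the MINL problem for $\mathcal L_k$ is solvable in polynomial space. It is PSPACE-hard under polynomial time reductions making one call, even on samples with a unique minimal language. The class $\mathcal L_k$ is polynomial time inferable from positive data if and only if P = PSPACE.

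In both PSPACE lower bounds, the number of graphs in the sample and their nesting depth are bounded by constants depending only on $\Lambda$ and $k$.

## 4. Upper Bounds and Infinite Alphabets

In this section $n$ is the largest size of a graph in $S$. Patterns that match no member of $S$ can be discarded from any cover. We therefore consider only the others, which have size at most $n$ and use only labels occurring in $S$.

### 4.1 Samples That Omit a Label

The next lemma applies the method of [3] to the refinement operators of [13].

**Lemma 4:** On samples that omit some label of $\Lambda$, the minimality problem and, for fixed $k$, the MINL problem for $\mathcal L_k$ are solvable in polynomial time.

*Proof.* If $L(g)\subseteq L(P)$, then $g\preceq h$ for some $h\in P$. Indeed, substitute an omitted label for every variable of $g$. Some $h\in P$ matches the result, and all edges with that label lie within the values of its variables.

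A *refinement* of $h$ replaces one variable by $xy$, by $x\parallel y$, or by a label occurring in $S$. If $g\preceq h$ and $g\ne h$, then $g\preceq h'$ for a refinement $h'$ of $h$. Each refinement increases the *rank*, defined as the size plus the number of edges. So $\preceq$ is antisymmetric, and a pattern covering $S$ is minimal exactly when none of its refinements covers $S$.

For unions, start with $P=\{x\}$. While possible, replace one member of $P$ by a possibly empty set of its refinements, so that $P$ still covers $S$ and has at most $k$ members. Ranks are at most $2n$. The increasingly sorted list of ranks, padded with $\infty$ to length $k$, increases lexicographically at each step. Thus there are at most $(2n+1)^k$ steps, each taking polynomial time.

Suppose that at the end $S\subseteq L(P')\subsetneq L(P)$ with $|P'|\le k$. Assign each $g\in P'$ to some $h\in P$ with $g\preceq h$. Every $h$ receives a pattern, since otherwise it could be deleted. Some $h\in P$ is not in $P'$, and it receives at most $k-|P|+1$ patterns. Choosing a refinement of $h$ above each of them gives another step, a contradiction. □

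**Lemma 5:** If $\Lambda$ is infinite, the variable-bounded MINL problem is NP-complete.

*Proof.* Membership in NP follows from Lemma 4. We reduce from Vertex Cover, on vertices $1,\dots,\nu$ and with at least one edge. Take distinct labels $a_1,\dots,a_\nu,b$. Let $Z_0=a_1\cdots a_\nu$, and obtain $Z_i$ from it by changing $a_i$ to $b$. The sample consists of $Z_0\parallel b$ and of $Z_i\parallel Z_j$ for each edge $ij$.

For a vertex set $U$, obtain $g_U$ from $Z_0\parallel x$ by changing each $a_i$ with $i\in U$ to a variable. Then $g_U$ covers the sample exactly when $U$ is a vertex cover. Also $g_U\preceq g_{U'}$ exactly when $U\subseteq U'$.

Any pattern $h$ covering the sample is a variable or has the form $t\parallel x$ with $Z_0\in L(t)$. The set $U$ of those $i$ for which $a_i$ does not occur in $h$ is a vertex cover, and $g_U\preceq h$. Hence the minimal patterns are exactly the $g_U$ for inclusion-minimal vertex covers $U$. The pattern $g_U$ has $|U|+1$ variables. □

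### 4.2 Polynomial Space Algorithms and the Learner

**Lemma 6:** If $\Lambda$ is finite, all three problems of Sect. 3 are solvable in polynomial space.

*Proof.* We can enumerate all candidates and competitors in polynomial space. It therefore suffices to decide whether $L(g)\subseteq L(P)$. Let $s$ be the total size of these patterns.

Give $g$ and the members of $P$ depth 0, their factors or components depth 1, and so on. The *$i$-type* of a graph consists of its kind and the set of subpatterns of depth $i$ that match it. Inclusion fails exactly when some realizable 0-type contains $g$ and no member of $P$.

We verify realizability nondeterministically and recursively. If there are no subpatterns of depth $i$, all three kinds of graph are realizable. For an edge we try every label. In the other cases, Lemma 1 shows that the $i$-type is determined by the $(i+1)$-types of the factors or components.

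For a series graph, guess these types one at a time, at least two in all, and verify that each is realizable and non-series. For each series subpattern, maintain the set of positions reachable in a partial match. The sequence itself need not be stored.

For a parallel graph, $s^2+s+1$ components suffice. If there are more, retain, for each matching parallel subpattern, one graph component taken by each of its components, and retain more than $s$ components in all. A parallel subpattern without a variable component matches neither the old graph nor the new one. A subpattern with a variable component matches exactly when its components can be assigned to distinct graph components that they match. So the type is unchanged, and we can guess the whole list of types.

The recursion has depth $O(s)$ and uses polynomial space at each level. Savitch's theorem completes the proof. □

**Lemma 7:** If the MINL problem for $\mathcal L_k$ is solvable in polynomial time, then $\mathcal L_k$ is polynomial time inferable from positive data.

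*Proof.* Keep the current hypothesis while it covers the examples, and otherwise solve MINL for all examples so far. Once a $k$-characteristic set of the target has appeared, the language of the hypothesis contains the target. That language is minimal for a subset of the target, so it equals the target. □

This proves part (1) of both theorems and the upper bounds in part (2). If P = PSPACE, the bits of the lexicographically first MINL solution are computable in polynomial time. This gives the "if" direction of Theorem 2(2).

## 5. Encoding Computations by Forbidden Patterns

From now on $\Lambda$ is finite. Fix a PSPACE-complete language $Q$ and a deterministic one-tape machine deciding it in polynomial space. An object is *fixed* if it does not depend on the input $u$ of this machine. Fixed finite objects, such as those given by Lemma 3, can be built into a reduction.

Pad the configurations on input $u$ to a common length and precede each by a separator, so that each occupies $N\ge3$ positions. Concatenate them, repeating the halting configuration forever. In the usual encoding this gives a sequence $s_1s_2\cdots$ over a fixed finite set $\Delta$ with the following properties.

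- The word $s_1\cdots s_{N+2}$ is computable from $u$ in polynomial time.
- For a fixed map $\delta$, we have $s_{i+N}=\delta(s_{i-1},s_i,s_{i+1})$ for all $i\ge2$.
- There are elements $\mathrm{acc},\mathrm{rej}\in\Delta$. If $u\in Q$, then acc occurs infinitely often and rej never occurs. If $u\notin Q$, the reverse holds.

The construction has two parameters $\eta_0,\eta_1\in\{\mathrm{acc},\mathrm{rej}\}$, chosen later. Let $\Sigma$ consist of fixed distinct symbols $\omega_0$, $\omega_1$ and $\sigma^{(i)}$, for $\sigma\in\Delta$ and $0\le i\le4$. We call $\sigma^{(i)}$ a *cell* with *content* $\sigma$ and *phase* $i$. The following pairs over $\Sigma\cup\{a\}$ are *legal*, for all $\sigma,\rho\in\Delta$:

- $\sigma^{(i)}\rho^{(j)}$ with $ij\in\{22,23,34,40,00,31,11\}$;
- $\sigma^{(4)}\omega_1$, $\ \sigma^{(4)}a$ and $a\,\omega_1$;
- $\eta_0^{(0)}\omega_0$ and $\eta_1^{(1)}\omega_1$.

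Let $D_1,\dots,D_m$ be the following series patterns:

- **(D1)** $x\,b\,y$ for $b\in\mathrm{Out}(\Sigma\cup\{a\})$, and $x\,b$ for $b\in\mathrm{Out}(\{\omega_0,\omega_1\})$;
- **(D2)** $x\,VV'y$ and $x\,VV'$ for every pair $VV'$ over $\Sigma\cup\{a\}$ that is not legal;
- **(D3)** $x\,V_1V_2V_3\,\diamond^{N-2}\,V_4\,y$ for all cells $V_1,\dots,V_4$ whose contents satisfy $\sigma_4\ne\delta(\sigma_1,\sigma_2,\sigma_3)$.

The number $m\ge3$ is fixed, as are the patterns in (D1) and (D2). Let $\mathcal D=\bigcup_jL(D_j)$. Let $Y_j\in L(D_j)$ result from substituting $a$ for every variable of $D_j$. Put

$$I=a\,s_1^{(2)}\cdots s_N^{(2)}s_{N+1}^{(3)},\qquad e=s_{N+2}^{(4)},$$

$$T=I\,e\,\omega_1,\qquad T'=I\,e\,a\,\omega_1,\qquad p_0=I\,e\,x,\qquad p_1=I\,x\,\omega_1.$$

**Lemma 8:** For $\beta\in\{0,1\}$, the set $L(p_\beta)\setminus\mathcal D$ consists of words over $\Sigma\cup\{a\}$ and contains $T$ and $T'$. It contains a further word if and only if $\eta_\beta$ occurs in $s_1s_2\cdots$.

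*Proof.* A proper extension of $I$ avoids (D1) and (D2) exactly when, after its first item, it is a chain of legal pairs ending in $\omega_0$ or $\omega_1$. Its cells then form one consecutive run, with an item on each side. By induction along this run, the word avoids (D3) exactly when the contents are $s_1,s_2,\dots$ in order.

So the proper extensions of $I$ outside $\mathcal D$ are $T$, $T'$ and the words

$$I\,e\,s_{N+3}^{(0)}\cdots s_\ell^{(0)}\,\omega_0\quad(\ell\ge N+3,\ s_\ell=\eta_0),$$

$$I\,s_{N+2}^{(1)}\cdots s_\ell^{(1)}\,\omega_1\quad(\ell\ge N+2,\ s_\ell=\eta_1).$$

The first family lies in $L(p_0)\setminus L(p_1)$, and the second in $L(p_1)\setminus L(p_0)$. □

## 6. A Lower Bound for Minimally Generalized Patterns with Few Variables

In this section $\eta_0=\eta_1=\mathrm{acc}$. Firstly we give each forbidden pattern a private example. Then we build a sample from these examples.

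### 6.1 Private Examples

**Lemma 9:** For a fixed $r\ge3$, one can compute from $u$ in polynomial time series patterns $q,F_1,\dots,F_r$, graphs $X_1,\dots,X_r\in L(q)$, and 1-characteristic sets $S_l$ for $L(F_l)$ of bounded cardinality, such that:

(i) $X_j\in L(F_l)$ if and only if $j=l$, and $F_1=X_1$;

(ii) if $u\notin Q$, then $L(q)\subseteq\bigcup_lL(F_l)$;

(iii) if $u\in Q$, then every pattern matching $X_1$ and $X_2$ matches a series graph outside $\bigcup_lL(F_l)$.

*Proof.* The items of $Y_1,\dots,Y_m$ belong to a fixed finite set. Choose fixed distinct symbols $\sharp_0,\dots,\sharp_m$, called *markers*, outside this set and outside $\Sigma$. Define

$$R(Z,G)=a\,Z\,a\ \ \sharp_0Y_1\sharp_0Y_2\cdots\sharp_0Y_m\sharp_0\ \ \sharp_1\cdots\sharp_m\ a\ \ \sharp_0\,G\,\sharp_0\,a$$

and $q=R(\diamond,p_0)$. Choose an inclusion-minimal subset $O$ of $\mathrm{Out}(\{\sharp_0,\dots,\sharp_m\})$ that covers the non-markers in $L(\diamond)$. For each $b\in O$, fix $Z_b\in L(\diamond)$ matched by $b$ and by no other member of $O$. The patterns and their examples are as follows.

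| Pattern $F_l$ | Example $X_l$ |
|---|---|
| $F_1=R(\sharp_0,T)$ and $F_2=R(\sharp_0,T')$ | the pattern itself |
| $x\,\sharp_j\,y\,\sharp_0\,D_j\,\sharp_0\,z$, for $1\le j\le m$ | $R(\sharp_j,T)$ |
| $a\,b\,x$, for $b\in O$ | $R(Z_b,T)$ |

Let $Z$ be an item. The pattern containing $D_j$ matches $R(Z,G)$ if $Z=\sharp_j$, by using $Y_j$. It also matches if $G\in L(D_j)$. When no item of $G$ is a marker, these are the only possibilities: for $Z\ne\sharp_j$, exactly two copies of $\sharp_0$ follow the unique $\sharp_j$. The pattern $a\,b\,x$ matches $R(Z,G)$ exactly when $Z\in L(b)$. Together with Lemma 8, these facts give (i) and (ii).

For (iii), let $t$ match $X_1$ and $X_2$. Their last four items are $e\,\omega_1\sharp_0a$ and $a\,\omega_1\sharp_0a$. No non-variable factor matches both $e$ and $a$. Hence, in a match with $X_1$, a variable takes one of the last four items. That item can be replaced by any graph without leaving $L(t)$.

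If the item is $e$ or $\omega_1$, Lemma 8 lets us obtain $R(\sharp_0,G)$ with $G\notin\mathcal D\cup\{T,T'\}$ and with no marker in $G$. Otherwise we replace the item by $\mathbf 0$. In each case no $F_l$ matches the result.

It remains to give the sets $S_l$. For $l\le2$ take $\{X_l\}$, and for fixed patterns use Lemma 3(a). Each remaining $F_l$ comes from (D3), and its factors are symbols, holes and variables. Take two instances of it. In the first, all holes and variable factors become $\mathbf 2$. In the second, holes become $\mathbf 0$ and variable factors become $a$.

Suppose that $t$ matches both instances. By the first, every non-variable factor of $t$ matches a symbol. Such a factor does not match $a$, and by Lemma 2(c) it is universal if it matches $\mathbf 0$. The match with the second instance therefore extends to all of $L(F_l)$. □

### 6.2 The Sample

Write $\langle g,h\rangle=[g][h]$, and let $E_0$ be the word $\mathbf 0^r$. For $1\le l\le r$, obtain $E_l$ and $\tau_l$ from $E_0$ by changing its $l$th item to $\mathbf 1$ and to $\diamond$, respectively. Then $\tau_l$ matches $E_i$ exactly when $i\in\{0,l\}$.

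Every pattern matching $E_0$ and $E_l$ matches all of $L(\tau_l)$. Indeed, a non-variable factor taking the item $\mathbf 1$ also matches $\mathbf 0$, and so is universal.

Define

$$f_l=x\,(\langle\tau_l,F_l\rangle\parallel y),\qquad f=f_1\parallel\cdots\parallel f_r,$$

and let $K$ be the number of variables of $f$. Put $c(X)=a\,[\langle E_0,X\rangle]$. The *centers* are $c(X_1),\dots,c(X_r)$. The *paddings* are all graphs

$$J\,\bigl(\langle E_1,Z_1\rangle\parallel\cdots\parallel\langle E_r,Z_r\rangle\parallel\langle E_1,X_1\rangle\parallel\cdots\parallel\langle E_r,X_1\rangle\bigr),\tag{2}$$

where $Z_l\in S_l$, and $J$ is the parallel composition either of $K+1$ copies of $a$ or of $K+1$ copies of $aa$. The *pairs* of a center or padding are the graphs $\langle E,X\rangle$ displayed in it.

The sample $S$ consists of all parallel compositions of one center with $r-1$ copies of one padding. It has bounded cardinality and is computable in polynomial time. Each $f_l$ matches $c(X_l)$ and every padding, so $f$ covers $S$.

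**Lemma 10:** If $u\in Q$, then $f$ is minimal for $S$. If $u\notin Q$, then no pattern with at most $K$ variables is minimal for $S$.

*Proof.* We begin with three claims.

*Claim 1.* Every minimal pattern for $S$ is parallel and has exactly $r$ components.

*Proof of Claim 1.* It is a variable or a parallel pattern with at most $r$ components. Regard a variable as having one component. If there are fewer than $r$ components, then in each match some variable takes at least two components. Variable components are interchangeable, so replacing one of them by $x\parallel y$ still covers $S$. This contradicts (1). (*End of Proof of Claim 1*)

A match of such a pattern with a member of $S$ is thus a bijection between components.

*Claim 2.* Let $d$ match a center and a padding. There are patterns $v,t$, called the *core* of $d$, with the following properties.

- $L(x(\langle v,t\rangle\parallel y))\subseteq L(d)$.
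- A center or padding is matched by $d$ exactly when it has a pair $\langle E,X\rangle$ with $E\in L(v)$ and $X\in L(t)$.

In particular, $v$ matches $E_0$ and some $E_l$ with $l\ge1$.

*Proof of Claim 2.* Apply Lemma 2(a). The pattern $d_1$ matches $a$ and a parallel graph, so it is a variable. The pattern $d_2$ matches a symbol and a parallel graph with no edge component. So it is $x$, $x\parallel y$, or $d_3\parallel y$ with $d_3$ series. In the first two cases let $v,t$ be variables. In the last case apply Lemma 2(a) to $d_3$, and Lemma 2(b) to the two resulting patterns. (*End of Proof of Claim 2*)

*Claim 3.* Suppose that a pattern with components $h_1,\dots,h_r$ covers $S$, and that each $h_i$ matches a center and a padding. Then each $h_i$ matches every padding. If moreover $c(X_j)$, with $j\ge2$, is the only center matched by $h_i$, then $L(f_j)\subseteq L(h_i)$.

*Proof of Claim 3.* Let $v,t$ be the core of $h_i$. If $h_i$ misses a padding $W$, it must take the center of the example formed from $c(X_1)$ and $W$. Then $X_1\in L(t)$. So $h_i$ matches $W$ through a pair $\langle E_l,X_1\rangle$, a contradiction.

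For the second assertion, note that $X_1\notin L(t)$. There must be $l\ge1$ with $E_l\in L(v)$ and $S_l\subseteq L(t)$, since otherwise we could choose the $Z_l$ in (2) so that $h_i$ misses the padding. Hence $L(\tau_l)\subseteq L(v)$ and $L(F_l)\subseteq L(t)$. Thus $L(f_l)\subseteq L(h_i)$, and $h_i$ matches $c(X_l)$. This forces $l=j$. (*End of Proof of Claim 3*)

*The case $u\in Q$.* Only finitely many patterns cover $S$, so there is a minimal pattern $h$ with $L(h)\subseteq L(f)$. Let its components be $h_1,\dots,h_r$. We have

$$\text{every series graph matched by some }h_i\text{ is matched by some }f_l.\tag{3}$$

To see this, put that graph in place of the component taken by $h_i$ in an example. The result lies in $L(h)\subseteq L(f)$.

Suppose that $h_i$ matches no padding. Then it matches all centers. Repeated use of Lemma 2(a) and (b) gives a pattern $t$ such that, for series $X$, we have $c(X)\in L(h_i)$ exactly when $X\in L(t)$. Lemma 9(iii) now contradicts (3). So every $h_i$ matches a padding.

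Suppose that $h_i$ matches $c(X_j)$, and let $v,t$ be its core. For any $l\ge1$ with $E_l\in L(v)$, the component $h_i$ matches $a\,[\langle E_l,X_j\rangle]$. By (3) and Lemma 9(i), $l=j$. Since such an $l$ exists, $h_i$ matches at most one center.

All $r$ centers must be matched, so after renumbering $h_j$ matches exactly the center $c(X_j)$. Claim 3 gives $L(f_j)\subseteq L(h_j)$ for $j\ge2$. The core of $h_1$ satisfies $E_0,E_1\in L(v)$ and $X_1\in L(t)$, so the inclusion also holds for $j=1$. Hence $L(h)=L(f)$, and $f$ is minimal.

*The case $u\notin Q$.* Suppose that $h$, with components $h_1,\dots,h_r$, is minimal and has at most $K$ variables.

We first show that each $h_i$ is *needed*: for some example, $h_i$ takes the center in every match. Otherwise every example has a match in which $h_i$ takes a padding, and so $h_i$ matches all paddings. Write $h_i=d_1d_2$, after replacing it by $xy$ if it is a variable. The factor $d_1$ matches both choices of $J$. It is therefore a variable or a parallel composition of at most $K$ variables. Replacing it by a parallel composition of $K+1$ variables still covers $S$, contrary to (1).

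Since all components are needed, each matches a center and a padding. By Claim 3, each matches every padding. Being needed then means being the only component that matches a certain center. There are $r$ components and $r$ centers, so after renumbering $h_j$ matches exactly the center $c(X_j)$.

Let $\widehat W$ be the pattern obtained from (2) by putting $x$ for $J$ and $F_l$ for each $Z_l$. Let $g$ be the parallel composition of $c(q)$ and $r-1$ copies of $\widehat W$. Then $g$ covers $S$.

Each $h_j$ matches all of $L(\widehat W)$, and matches $c(X)$ for all $X\in L(F_j)$. For $j\ge2$ this follows from Claim 3. For $j=1$ it follows from Claim 2, using $F_1=X_1$ and the pairs $\langle E_l,X_1\rangle$. Lemma 9(ii) now gives $L(g)\subseteq L(h)$. The inclusion is strict, because $c(X_1)\parallel\cdots\parallel c(X_r)$ lies in $L(h)$ but not in $L(g)$. This contradicts the minimality of $h$. □

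Lemmas 6 and 10 prove Theorem 1(2).

## 7. A Lower Bound for Minimal Unions

In this section $\eta_0=\mathrm{rej}$ and $\eta_1=\mathrm{acc}$. We construct a sample whose minimal language is easy to describe, but hard to express by two patterns.

Put $\alpha_j=4^j$ for $1\le j\le m$, and $M=\alpha_m$. We call the numbers $\alpha_j$ *marks*. A sum of at most three marks determines its summands, by its digits in base 4. In particular, the differences $\alpha_j-\alpha_i$ with $i\ne j$ are pairwise distinct. Let $A$ be the set of these differences.

Let $w$ be the series pattern with $M$ factors that has $[D_j]$ at position $\alpha_j$ and holes elsewhere. In this section $f$ denotes the pattern $x\,w\,y$.

### 7.1 A Characteristic Set of Bounded Cardinality

**Definition 3:** A *test* is a non-series pattern $d$, regarded as the set $L(d)\cap\mathcal I$. A *template* is the empty set or a concatenation of tests and copies of $\mathcal I^*$. A finite set $S\subseteq L$ is *strong* for $L$ if every union of two templates containing $S$ contains $L$.

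Fix a set $S_0$ consisting of a 2-characteristic set for $\mathcal I$ and all words of length one or two over $\{a,\mathbf 0\}$.

**Lemma 11:** If $S$ is strong for a nonempty set $L$ of graphs, then $S_0SS_0$ is 2-characteristic for $\mathcal I^+L\,\mathcal I^+$.

*Proof.* Let $\{h_1,h_2\}$ cover $S_0SS_0$. A variable matches everything, and an edge or parallel pattern matches nothing in this set. So we may assume that both patterns are series, possibly equal.

For items $V,V'$, the words $G$ with $VGV'\in L(h_i)$ form a template, by Lemma 1. Hence $VLV'$ is covered for all items $V,V'\in S_0$. For fixed $G$ and $V'$, the set of items $V$ with $VGV'\in L(h_i)$ is either empty or the test given by the first factor of $h_i$. By the choice of $S_0$, we may therefore let $V$ be any item. The same argument then applies to $V'$. Thus $\mathcal I L\mathcal I$ is covered.

Suppose that each $h_i$ has a variable among its first two factors and among its last two. Then $L(h_i)$ is closed under inserting items just after the first item and just before the last. The lemma follows in this case.

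Otherwise, by symmetry, the first two factors of $h_1$ are not variables. Choose $V_1,V_2\in\{a,\mathbf 0\}$ missed by the first and the second factor, respectively. For $G\in S$, both $aV_2Ga$ and $\mathbf 0V_2Ga$ lie in $L(h_2)$, so $h_2$ begins with a variable. Also $V_1L\mathcal I\subseteq L(h_2)$, so $h_2$ ends with a variable. Hence $h_2$ alone covers $\mathcal I^+L\,\mathcal I^+$. □

**Lemma 12:** Each $L(D_j)$ has a 2-characteristic set $U_j$ of bounded cardinality, computable in polynomial time.

*Proof.* For (D1) and (D2) use Lemma 3(a). A pattern in (D3) has the form $x\,v\,y$, where $v$ is a word of symbols and holes. For $\gamma\in\{\mathbf 0,\mathbf 1,\mathbf 2\}$, let $v(\gamma)$ have $\gamma$ in every hole. By Lemma 11, it suffices to show that these three words form a strong set for $L(v)$.

If two templates cover them, one contains $v(\gamma)$ and $v(\gamma')$ with $\gamma\in\{\mathbf 0,\mathbf 1\}$ and $\gamma'\ne\gamma$. Each of its tests matches an item of $v(\gamma')$, and hence an item outside the class of $\gamma$. By Lemma 2(c), every test placed on a hole in the match with $v(\gamma)$ is universal. The same placement works for all of $L(v)$. □

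**Lemma 13:** Consider the instances of $w$ that have some $[G_j]$ with $G_j\in U_j$ at each mark $\alpha_j$, and one common item $\gamma\in\{\mathbf 0,\mathbf 1,\mathbf 2\}$ at all other positions. They form a strong set for $L(w)$.

*Proof.* Let $X\in L(w)$ lie outside two given templates, and let $[X_j]$ be its item at $\alpha_j$. We find a listed word outside both.

*Claim.* For every template $\Pi$ not containing $X$, there are $\gamma_\Pi\in\{\mathbf 0,\mathbf 1,\mathbf 2\}$ and sets $P_1,\dots,P_m$ of at most one pattern each, such that:

- $X_j\notin L(P_j)$ for all $j$;
- $\Pi$ contains no listed word with $\gamma\ne\gamma_\Pi$ and $G_j\notin L(P_j)$ for all $j$.

The claim implies the lemma. Choose $\gamma$ different from the two excluded values. For each $j$, the at most two excluded patterns miss $X_j\in L(D_j)$, so they also miss some $G_j\in U_j$.

*Proof of Claim.* Assume $\Pi\ne\emptyset$. If some test of $\Pi$ matches no symbol, it matches at most one of $\mathbf 0$ and $\mathbf 1$, by Lemma 2(c). Exclude that value, or any value if it matches neither, and let all $P_j$ be empty.

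Otherwise every test is universal or deep, by Lemma 2(b). Put $\gamma_\Pi=\mathbf 2$. In the remaining listed words, deep tests can match only at marks. Write

$$\Pi=B_0\,\mathcal I^*B_1\cdots\mathcal I^*B_s\qquad(s\ge0),$$

where each block $B_i$ is a word of $\ell_i\ge0$ tests. A *placement* of $B_i$ with offset $o$, where $0\le o\le M-\ell_i$, occupies positions $o+1,\dots,o+\ell_i$ and has *end* $o+\ell_i$. It is *admissible* if all deep tests fall on marks, the offset is 0 when $i=0$, and the end is $M$ when $i=s$. It is *good* if in addition all its tests match the corresponding items of $X$.

Put $n_{-1}=0$. Let $n_i$ be the least end of a good placement of $B_i$ with offset at least $n_{i-1}$, or $\infty$ if there is none. Since $X\notin\Pi$, there is a first index $i^*$ with $n_{i^*}=\infty$.

For $i\le i^*$, consider each admissible placement of $B_i$ with offset at least $n_{i-1}$ and end less than $n_i$. It is not good, and universal tests match every item of $X$. So some deep test $a\parallel t$ or $x\parallel t$ fails at a mark $\alpha_j$ with $n_{i-1}<\alpha_j<n_i$. Choose one such test and put $t$ into $P_j$.

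Different blocks use disjoint intervals of positions. A block with at least two deep tests has at most one admissible placement, since differences of marks are distinct. A block with one deep test always contributes the same pattern. Hence $|P_j|\le1$.

Now suppose that $\Pi$ matches a listed word with $\gamma\ne\mathbf 2$ and $G_j\notin L(P_j)$ for all $j$. All placements in this match are admissible. By induction on $i$ and the choice of the $P_j$, the end of $B_i$ is at least $n_i$. This is impossible for $i=i^*$. (*End of Proof of Claim*) □

By Lemmas 11 and 13, $L(f)$ has a 2-characteristic set $S_f$ of bounded cardinality, computable in polynomial time.

### 7.2 Unions of Two Languages

For a pattern $p$, let $C(p)$ be the word with positions $-M,\dots,M$ that has

- $[p]$ at position 0,
- $[Y_j]$ at position $\alpha_j-\alpha_i$, for all $i\ne j$,
- $\mathbf 0$ elsewhere.

**Lemma 14:** If $f$ matches a word of items indexed by $-M,\dots,M$, then some $[D_j]$ matches an item at a position outside $A$. For a series graph $G$, we have $C(G)\in L(f)$ if and only if $G\in\mathcal D$.

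*Proof.* If the first assertion fails, there is an integer $o$ with $o+\alpha_j\in A$ for all $j$. Write $o+\alpha_1=\alpha_i-\alpha_l$ with $i\ne l$. If $i=1$, then $o+\alpha_l=0\notin A$. So $i\notin\{1,l\}$. Choose $j\notin\{1,l\}$ and write $o+\alpha_j=\alpha_{i'}-\alpha_{l'}$. Then

$$\alpha_i+\alpha_j+\alpha_{l'}=\alpha_1+\alpha_l+\alpha_{i'}.$$

At least two summands on the left have indices outside $\{1,l\}$, and at most one on the right does. This is a contradiction.

It follows that $C(G)\in L(f)$ implies $G\in\mathcal D$. Conversely, if $G\in L(D_i)$, place $w$ with offset $-\alpha_i$. Then $[D_i]$ falls on $[G]$, every other $[D_j]$ falls on $[Y_j]$, and items remain on both sides. □

Define

$$S=S_f\cup\{C(T),C(T')\},\qquad L_*=L(f)\cup\{C(T),C(T')\}.$$

**Lemma 15:** The language $L_*$ is the least member of $\mathcal L_2$ containing $S$. From $u$ and any patterns $h_1,h_2$ with $L(h_1)\cup L(h_2)=L_*$, one can decide in polynomial time whether $u\in Q$.

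*Proof.* Every member of $\mathcal L_2$ containing $S$ contains $L(f)$, and hence $L_*$. By Lemmas 8 and 14,

$$L(C(p_0))\subseteq L_*\iff u\in Q,\qquad L(C(p_1))\subseteq L_*\iff u\notin Q.\tag{4}$$

Both patterns match $C(T)$ and $C(T')$. So $L_*=L(f)\cup L(C(p_\beta))$ for one value of $\beta$, which proves the first assertion.

Next suppose that $L(h)\subseteq L_*$ and that $h$ matches $C(G)$, where $G\in\{T,T'\}$. We show that $h=C(p)$ for some pattern $p$. If not, fix a match and change it by the first applicable rule below.

1. If $h$ is a variable or has a variable factor, replace each item taken by that variable with $a$.
2. If a factor at a nonzero position contains a variable, change its value $V$ to $V\parallel a$.
3. Otherwise a variable takes the component $a$ of $[G]$ at position 0. Change its value to $a\parallel a$.

The result is a member of $L(h)$ with $2M+1$ items, different from $C(T)$ and $C(T')$. At positions outside $A$, its items are among $a$, $\mathbf 0$, $\mathbf 1$, $[G]$ and $a\parallel a\parallel G$. No $[D_j]$ matches any of these. By Lemma 14 the result is outside $L_*$, a contradiction.

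Now let $L(h_1)\cup L(h_2)=L_*$. The two patterns cannot both have the form $C(p)$, since $L(f)$ contains words with more than $2M+1$ items. So exactly one has this form, and its $p$ matches both $T=Ie\omega_1$ and $T'=Iea\omega_1$.

If $p$ is a variable or ends with a variable factor, then $p_0\preceq p$, and (4) gives $u\in Q$. Otherwise the second last factor of $p$ is a variable, because no non-variable factor matches both $e$ and $a$. Then $p_1\preceq p$, and (4) gives $u\notin Q$. □

### 7.3 Larger Unions and Learners

**Lemma 16:** Let $S$ be a sample of series graphs, and let $L$ be the least member of $\mathcal L_k$ containing $S$. Put $\phi(G)=[G]\,a$. Then $L'=\phi(L)\cup\{aa\}$ is the least member of $\mathcal L_{k+1}$ containing $S'=\phi(S)\cup\{aa\}$. From at most $k+1$ patterns with language $L'$, one can compute in polynomial time at most $k$ patterns with language $L$.

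*Proof.* Clearly $L'\in\mathcal L_{k+1}$. Let $P'$ cover $S'$, with $|P'|\le k+1$, and let $d\in P'$ match $aa$. If $d$ also matches a member of $\phi(S)$, Lemma 2(a) gives $L(d)\supseteq L(xa)\supsetneq L'$.

Otherwise at most $k$ members of $P'$ match members of $\phi(S)$. Applying Lemma 2(a) and (b) to them gives a set $P$ of at most $k$ patterns with $S\subseteq L(P)$ and $\phi(L(P))\subseteq L(P')$. Then $L\subseteq L(P)$, and so $L'\subseteq L(P')$.

If $L(P')=L'$, the second case applies. Since $\phi$ is injective and never takes the value $aa$, we obtain $L(P)=L$. □

*Proof of Theorem 2(2).* Apply Lemma 16 $k-2$ times to the sample of Lemma 15. The resulting sample has a least language $L\in\mathcal L_k$ containing it, and any set of at most $k$ patterns for $L$ reveals whether $u\in Q$. This proves the hardness of MINL.

Now give this sample to a polynomial time learner for $\mathcal L_k$, and let $P$ be its last output. Consistency gives $L\subseteq L(P)$. Continue the input as an enumeration of $L$. A conservative learner never abandons $P$, so convergence forces $L(P)=L$. Thus the learner decides $Q$ in polynomial time, and P = PSPACE. The remaining assertions were proved in Sect. 4. □

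## 8. Conclusion

We have determined, for every alphabet, the complexity of two extensions of the MINL problem proposed in [13]. Over an infinite alphabet, bounding the number of variables is NP-complete, as conjectured, and minimal unions of a fixed number of languages can be found in polynomial time. Over every finite alphabet, both problems are PSPACE-hard and solvable in polynomial space. By Lemma 4, a single label missing from the sample already puts the first problem in NP and makes the second solvable in polynomial time.

The lower bounds have three limits. They do not address the task of finding some minimal single pattern over a finite alphabet. The bound $K$ in Theorem 1 is part of the input, and we have not treated constant $K$. Finally, the learning lower bound concerns consistent and conservative learners whose hypotheses have at most $k$ patterns. Our hard languages are easily written with $k+1$ patterns, so it is natural to ask how many additional patterns, if any number, restore polynomial time inference.
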